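# Exact high dimension low sample size limits of robust centering and robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurate any robust method can be when the dimension $d$ is much larger than the sample size $n$ and a fraction $\varepsilon$ of a Gaussian sample is replaced arbitrarily. For every $\varepsilon<1/2$, the minimax squared error for the center is asymptotic to $\kappa(\varepsilon)d/n$, where $\kappa(\varepsilon)=(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$ up to $\varepsilon=1/4$ and $\kappa(\varepsilon)=2(1-\varepsilon)/(1-2\varepsilon)$ beyond it. For the leading eigenvector in the spike model, we find the exact boundary of strong inconsistency for $\varepsilon\le1/7$, and the exact minimax angle throughout the critical spike regime for $\varepsilon\le1/40$. The optimal angle is attained by clipping the principal component scores with Huber's function. In the same regime, a bounded number of outliers destroys spherical PCA.

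**Keywords and phrases:** Breakdown, geometric representation, minimax risk, outlier, spike model.

## 1. Introduction

Principal component analysis (PCA) needs a center and a leading direction, and outliers can ruin both. For high dimension, low sample size (HDLSS) data, Locantore et al. [1] proposed centering at the $L_1$ median and projecting onto a sphere, which gives spherical PCA (SPCA). Zhou and Marron [2] studied the HDLSS consistency of SPCA in the presence of one Gaussian outlier. They left open the effect of centering, general outlier configurations, critical spike sizes and the precise quantification of breakdown. Behind these questions lies the one that Huber [3] asked in dimension one: what is the best accuracy that any method can guarantee?

One line of work treats particular methods. The clean HDLSS behavior of PCA was found by Jung and Marron [4] and Shen et al. [5]. Choi and Marron [6] allowed outliers from a mixture model, and Han, Kim and Jung [7] bounded the error and breakdown of winsorized PCA.

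A second line treats arbitrary outliers and finds optimal rates. Diakonikolas et al. [8] and Lai, Rao and Vempala [9] observed that the $L_1$ median can have error of order $\varepsilon\sqrt d$, and gave much better estimators. After further progress [10, 11], Peng and Neykov [12] showed that the minimax squared error for a Gaussian mean is, up to universal constant factors,
$$\max\Big\{\frac{d}{n(1-2\varepsilon)},\ \varepsilon^2\log\frac{e}{1-2\varepsilon}\Big\}.$$
Error bounds for PCA appear in [13, 14, 15]. Gupta, Hopkins and Price [16] found a sharp constant for means under bounded covariance, with infinite sample size and $\varepsilon\to0$.

When $d\gg n$, rates say little about robustness. The rate for the center is $d/n$ with no outliers, and it is still $d/n$ with 40% of them. Likewise, at the critical spike size, a bound up to constants cannot distinguish a useful direction from a perpendicular one.

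This paper finds the exact values. Theorem 2.1 gives the minimax risk for the center for all $\varepsilon<1/2$. Theorem 3.1 gives a lower bound on the angle for all $\varepsilon<1/2$, and shows that it is exact in the ranges stated in the abstract. Theorem 4.1 attains these limits in polynomial time when $d\gg n^2\log n$. To our knowledge, neither limit was known for any $\varepsilon>0$.

Several ingredients come from earlier work. Smallest enclosing balls are used in [16]. Two exchangeable groups of observations drive the lower bound in [12]. Canonne et al. [17] showed, for testing, that outliers which depend on the clean sample are more harmful than independent ones, and Iverson et al. [18] identified the related sensitivity scale $\sqrt{\varepsilon d/n}$. Our balanced matching is a minimum norm construction in the spirit of Fujishige [19].

### 1.1. Notation

Norms of vectors are Euclidean, and norms of matrices are operator norms. The Gram matrix of $x_1,\dots,x_n$ is $G$. A subscript $S$ restricts a vector or matrix to the index set $S$. For unit vectors, $\mathrm{Angle}(u,v)=\arccos|\langle u,v\rangle|$. Throughout, $0<\varepsilon<1/2$ is fixed and $d/n\to\infty$.

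### 1.2. Contamination model

The observations $X_1,\dots,X_n$ are obtained from an i.i.d. clean sample by replacing at most $\varepsilon n$ of its points. The replacement rule may be random, and may depend on the parameter and on the clean sample. Suprema of risks are taken over both the parameter and the rule.

In the *location model*, the clean law is $N(\mu,I_d)$. In the *spike model*, it is $N(0,I_d+\lambda uu^T)$ with $\|u\|=1$, and
$$n\to\infty,\qquad n\lambda/d\to\theta\in(0,\infty).$$
This is the critical regime, in which clean PCA has limiting angle $\operatorname{arccot}\sqrt\theta$ [5]. Estimators may use $\varepsilon$ and $\theta$.

### 1.3. Geometric representation

The singular values of a $d\times n$ standard Gaussian matrix $\Xi=[\xi_1,\dots,\xi_n]$ lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [20]. This gives a form of the geometric representation of Hall, Marron and Neeman [21]:
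$$\|\Xi^T\Xi/d-I\|\to0\quad\text{in }L^2. \tag{1.1}$$
Suppose $X_i=\sqrt\lambda Z_iu+\xi_i$, where $(Z,u)$ is independent of $\Xi$ and $\sum Z_i^2=O_p(n)$. With $x_i=X_i/\sqrt d$ and $z_i=\sqrt{\theta/n}\,Z_i$, it follows that
$$\|G-I-zz^T\|\to^p0,\qquad \|(\langle x_i,u\rangle)_i-z\|\to^p0. \tag{1.2}$$

We also use the following fact. *The law of a rotation invariant random tuple of vectors is determined by the law of its Gram matrix.* Indeed, tuples with the same Gram matrix differ by an orthogonal map, which an independent Haar rotation absorbs.

### 1.4. Strong inconsistency and spherical PCA

An estimator of $u$ is *strongly inconsistent* if its angle with $u$ tends to $90^\circ$ in probability. In the spike model, any fixed number $k>1+\theta$ of outliers can make SPCA strongly inconsistent, even with known center.

To see this, place all the outliers at one unit vector orthogonal to $u$ and to the clean sample. That vector is an eigenvector of $\sum X_iX_i^T/\|X_i\|^2$ with eigenvalue $k$. By (1.2), all other eigenvalues are at most $1+\theta+o_p(1)$.

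## 2. Impact of outliers on the center

Let $\beta=\min(\sqrt\varepsilon,1/2)$ and
$$\kappa=\kappa(\varepsilon)=\frac{\beta}{\beta-\varepsilon}+\frac{\beta}{1-\beta}=
\begin{cases}\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},&\varepsilon\le\frac14,\\[2ex] \dfrac{2(1-\varepsilon)}{1-2\varepsilon},&\varepsilon\ge\frac14.\end{cases}$$
In both cases $\kappa\ge1/(1-2\varepsilon)$.

**Theorem 2.1.** *In the location model with $d/n\to\infty$,*
$$\frac nd\,\inf_{\hat\mu}\sup E\|\hat\mu-\mu\|^2\ \to\ \kappa(\varepsilon)$$
*in each of the following cases:*

- *$n\to\infty$ and $0<\varepsilon<1/2$;*
- *$n$ is fixed, $\varepsilon n$ is an integer and $0<\varepsilon\le1/4$.*

Thus 1% of outliers raises the optimal risk by 22%, and 25% triples it. One outlier among $n\ge4$ points multiplies it by $(\sqrt n+1)/(\sqrt n-1)$.

*Proof.* Steps 1–3 prove the upper bound, and Step 4 proves the lower bound.

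**Step 1: a scalar inequality.** For $o,r\in[0,\varepsilon]$, put $h=o+1-\varepsilon-r$. We claim that
$$\rho(o,r):=\frac{\sqrt h+\sqrt o}{\sqrt h-\sqrt o}\ \le\ \kappa+\frac1\beta\Big(\kappa(o-\varepsilon)+\frac r{1-2r}\Big). \tag{2.1}$$
Fix $r$, so that $h-o>0$ is constant. Then $\rho=1+2(o+\sqrt{oh})/(h-o)$ is strictly concave in $o$, with derivative $\rho/\sqrt{oh}$. It suffices to check (2.1) at the point $o\in(0,\varepsilon]$ that maximizes $\rho-\kappa o/\beta$.

Suppose first that $o=\varepsilon$. Then $h=1-r>\beta>\varepsilon$, and $(\beta-\varepsilon)(h-\beta)\le\beta(\sqrt h-\sqrt\varepsilon)^2$. Hence
$$\rho\le\frac\beta{\beta-\varepsilon}+\frac\beta{h-\beta}=\kappa+\frac{\beta r}{(1-\beta)(1-\beta-r)}\le\kappa+\frac r{\beta(1-2r)},$$
where the last step uses $\beta\le1/2$.

Suppose next that $o<\varepsilon$, so that $\rho/\sqrt{oh}=\kappa/\beta$. This cannot happen for $\varepsilon\le1/4$, because the derivative at $o=\varepsilon$ is then at least $\kappa/\sqrt\varepsilon$. So $\beta=1/2$. Put $t=1-2\varepsilon<1/2$ and $\sigma=\sqrt{o/h}$. Then $\kappa=(1+t)/t$, and stationarity reads
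$$2\kappa o=\rho\sigma=\frac{\sigma(1+\sigma)}{1-\sigma}.$$
Since $2\kappa o<2\kappa\varepsilon\le(1-t)(2-t)/t$, we have $\sigma<1-t$. Using $h-o=o(1-\sigma^2)/\sigma^2$, we also obtain
$$2r=\frac{(\sigma-t)(1-t\sigma)}{(1+t)\sigma},$$
and in particular $\sigma\ge t$. As $\rho-2\kappa o=1+\sigma$, inequality (2.1) is equivalent to $2r\ge(\sigma-t)/(1+\sigma-t)$. This follows from $t\sigma(2+\sigma-t)\le1-t$, which holds because $\sigma<1-t$ and $t(3-2t)\le1$.

**Step 2: a deterministic center.** Let points $x_i$ have masses $m_i>0$ with sum one. Write $m(A)=\sum_{i\in A}m_i$ and $\int_Af=\sum_{i\in A}m_if_i$. Call $(S,\mu)$ an *$\eta$-fit* if $m(S)\ge1-\varepsilon$ and
$$|\langle x_i-\mu,x_k-\mu\rangle-1_{\{i=k\}}/m_i|\le\eta\qquad(i,k\in S).$$
We construct a single point $v$ such that every $\eta$-fit satisfies
$$\|v-\mu\|^2\le\kappa+44\eta/(1-2\varepsilon). \tag{2.2}$$

Say that $i\ne k$ *conflict* if $\big|\|x_i-x_k\|^2-1/m_i-1/m_k\big|>4\eta$. Put flows $y_{ik}=y_{ki}\ge0$ on conflicting pairs, subject to
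$$w_i:=1-\sum_ky_{ik}/m_i\ge0,$$
and choose them to minimize $\int w^2$. Let $j$ be the total flow over unordered pairs. Optimality has two consequences.

- Two indices with positive $w$ do not conflict, since otherwise flow could be added between them.
- If $y_{il}>0$ and $k$ conflicts with $i$, then $w_l\ge w_k$. Otherwise moving flow from $il$ to $ik$ would reduce the objective.

Fix an $\eta$-fit and let $O=S^c$. Every conflicting pair meets $O$, so $\int_O(1-w)\ge j$. Thus
$$0\le\int_Ow\le\varepsilon-j,\qquad\int w=1-2j. \tag{2.3}$$
Define
$$\gamma=\frac1{\kappa(1-2j)}\le1,\qquad \varphi(\tau)=\frac{\tau}{1+\gamma(1-\tau)},\qquad v=\frac{\int\varphi(w)x}{\int\varphi(w)}. \tag{2.4}$$
These quantities do not depend on the fit, and $\varphi$ increases from $0$ to $1$ on $[0,1]$.

Let $\pi_i=\|x_i-\mu\|^2-1/m_i$, so that $|\pi_i|\le\eta$ on $S$. If the support of $f$ contains no conflict, polarization gives
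$$0\le\Big\|\int f\,(x-\mu)\Big\|^2\le\int f^2+\int f\int f\pi+2\eta\Big(\int|f|\Big)^2. \tag{2.5}$$

For $0<\tau<1$, let $H_\tau=\{w>\tau\}$, and let $A_\tau$ be the set of indices that conflict with a member of $H_\tau$. Put $o_\tau=m(O\cap H_\tau)$ and $r_\tau=m(S\cap A_\tau)$. By the two consequences of optimality, each $i\in S\cap A_\tau$ sends its entire mass into $O\cap H_\tau$. Therefore
$$r_\tau\le j,\qquad r_\tau\le\int_{O\cap H_\tau}(1-w). \tag{2.6}$$

The set $(O\cap H_\tau)\cup(S\setminus A_\tau)$ contains no conflict. Let $h'\le1$ be its mass, and let $\sigma=\sqrt{o_\tau/h'}$. If $o_\tau>0$, take $f=1$ on $O\cap H_\tau$, $f=-\sigma/(1-\sigma)$ on $S\setminus A_\tau$, and $f=0$ elsewhere. Then
$$\int f=-h'\sigma,\qquad\int f^2=\frac{2h'\sigma^2}{1-\sigma},\qquad\int|f|\le3h'\sigma.$$
So (2.5) gives $\int f\pi\le2\sigma/(1-\sigma)+18\eta$. Since $|\pi|\le\eta$ on $S$ and $h'\ge o_\tau+1-\varepsilon-r_\tau$,
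$$1+\int_{H_\tau}\pi\ \le\ \rho(o_\tau,r_\tau)+21\eta\ \le\ \kappa+\frac\kappa\beta(o_\tau+\gamma r_\tau-\varepsilon)+21\eta. \tag{2.7}$$
The second inequality uses (2.1) and $r_\tau\le j$. The first is immediate if $o_\tau=0$.

Now integrate (2.7) against $d\varphi(\tau)$. By (2.6) and (2.3),
$$\int_0^1(o_\tau+\gamma r_\tau)\,d\varphi(\tau)\le\int_O\varphi(w)\big(1+\gamma(1-w)\big)=\int_Ow\le\varepsilon-j.$$
Hence
$$1+\int\varphi(w)\pi\le\kappa(1-j/\beta)+21\eta\le1/\gamma+21\eta.$$

Write $I=\int\varphi(w)$ and $\int\varphi(w)^2=(1-a)I$, where $0\le a\le1$. From $w\le\varphi(w)+\gamma\varphi(w)(1-\varphi(w))$ we get $1-2j\le(1+\gamma a)I$. Finally, (2.5) with $f=\varphi(w)/I$ gives
$$\|v-\mu\|^2\le\frac{1/\gamma-a+21\eta}{I}+2\eta\le\frac{1-\gamma^2a^2}{\gamma(1-2j)}+\frac{44\eta}{1-2\varepsilon}.$$
This proves (2.2).

**Step 3: the upper bound.** Rescale the data and the mean by $\sqrt{n/d}$, and call the rescaled data $x_i$. Let $M_\delta$ be the compact set of points $\mu'$ for which some $S$ with $|S|\ge(1-\varepsilon)n$ satisfies
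$$\big\|n^{-1}(\langle x_i-\mu',x_k-\mu'\rangle)_{i,k\in S}-I\big\|\le\delta. \tag{2.8}$$
We show that the smallest ball containing $M_\delta$ has squared radius $R^2\le\kappa+o(1)$ as $\delta\to0$, uniformly in $n$, $d$ and the data.

The center of this ball is the mean of a distribution on points of $M_\delta$ at distance $R$ from it. Following Maurey's sampling argument [22], draw $K$ points from this distribution. Their expected empirical variance is $(1-1/K)R^2$. So some $\mu_1,\dots,\mu_K\in M_\delta$ lie in no ball of smaller squared radius.

Let $S_1,\dots,S_K$ be the corresponding sets. Partition the indices into at most $2^K$ cells according to membership in these sets. Replace each cell by its centroid, with mass equal to its fraction of the sample. Remove from each $S_l$ the cells of mass below $\sqrt\delta$. By (2.8), each resulting pair is a $\sqrt\delta$-fit, with $\varepsilon+2^K\sqrt\delta$ in place of $\varepsilon$. Step 2 gives $(1-1/K)R^2\le\kappa+o(1)$ for each fixed $K$, which proves the assertion.

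Let $\delta^*$ be the norm in (1.1) for the centered clean sample. Choose $\delta_d\to0$ with $P(\delta^*>\delta_d)\to0$. Take the first of $M_{\delta_d},M_1,M_2,\dots$ that is nonempty, and estimate $\mu$ by the center of its smallest enclosing ball.

If $\delta^*\le\delta_d$, the true mean lies in $M_{\delta_d}$, so the rescaled loss is at most $\kappa+o(1)$. In any case, each set $S$ in (2.8) contains at least $(1-2\varepsilon)n$ clean points. Comparing both $\mu'$ and the true mean with the centroid of those points bounds the loss by $4(2+\delta^*)/(1-2\varepsilon)$. By (1.1), the exceptional event contributes $o(1)$ to the risk.

**Step 4: the lower bound.** Let $k=\lfloor\varepsilon n\rfloor$ and $m=n-k$. Put $\ell=0$ if $\varepsilon\le1/4$, and $\ell=\lfloor n(1-1/(4\varepsilon))\rfloor$ otherwise. Split the indices into sets $A,B,C$ of sizes $\ell$, $\ell$ and $N=n-2\ell$. Let $e=k-\ell$, which eventually lies between $1$ and $N$, and let $\sigma^2=e/(m+e)$.

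Draw $Y_i\sim N(0,I_d)$ independently for $i\in A\cup C$. Obtain $Y_B$ by reflecting $Y_A$ through the affine hull of $Y_C$. Independently choose a uniform subset $O\subset C$ of size $e$, and put $S=(A\cup C)\setminus O$.

Let $p$ be the projection of $0$ on the affine hull of $Y_S$. Let $\xi$ be the unit vector along the component of $\bar Y_S-\bar Y_O$ perpendicular to that hull, where bars denote centroids. Set
$$\mu=p+\|p\|\xi.$$
The vectors $(Y_i-\mu)_{i\in S}$ have exactly the same Gram matrix as $(Y_i)_{i\in S}$. Finally, with probability $1/2$, reflect $\mu$ and replace $A$ by $B$ in $S$. This preserves that Gram matrix.

We compute the conditional variance of $\mu$ given $Y$. By (1.1), the map $a\mapsto d^{-1/2}\sum_{A\cup C}a_iY_i$ is an isometry up to relative error $o_p(1)$. So before the final reflection, uniformly in $O$,
$$\mu=\sum a_iY_i+o_p(\sqrt{d/n}),\qquad a=\frac{1+\sigma}m1_S-\frac\sigma e1_O.$$
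Here $\sum a_i=1$ and $\|a\|^2=2(1+\sigma)/m$, which gives
$$\|a-1_C/N\|^2=\frac{1+\sigma}{(1-\sigma)N}.$$
Thus every possible $\mu$ is at squared distance $(1+o_p(1))V$ from $\bar Y_C$, where $V=d(1+\sigma)/((1-\sigma)N)$.

The average of $a$ over $O$ is constant on $C$, and averaging over the reflection projects onto the affine hull of $Y_C$. Hence $E(\mu\mid Y)=\bar Y_C+o_p(\sqrt V)$, and the conditional variance is $(1+o_p(1))V$. Every estimator of $\mu$ from $Y$ therefore has risk at least $(1-o(1))V$. This remains true if the loss is truncated at $16V$. Indeed, with probability tending to one, an estimate within $2.5\sqrt V$ of $\bar Y_C$ is unaffected by truncation, and any other estimate loses at least $V$.

To place this construction in the location model, take an independent Haar matrix $\Gamma$ and an independent $T\sim N(0,\tau^2I_d)$. Let the parameter be $T$ and the data be
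$$X_i=T+\Gamma(Y_i-\mu).$$
By Section 1.3, given $T$ and $S$, the points $X_S$ are i.i.d. $N(T,I_d)$. Completing them with fresh draws gives a clean sample, so this is a valid contamination.

As $\tau\to\infty$ with $n,d$ fixed, the total variation distance between $(T-\Gamma\mu,\Gamma,Y,\mu)$ and $(T,\Gamma,Y,\mu)$ tends to zero. For the truncated loss, the problem thus reduces to estimating $T+\Gamma\mu$ from $(T+\Gamma Y_i)_i$. That is at least as hard as estimating $\mu$ from $Y$. So the minimax risk is at least $(1-o(1))V$.

If $\varepsilon\le1/4$, then $N=n$ and $\sigma\to\sqrt\varepsilon$. Otherwise $N/n\to(1-2\varepsilon)/(2\varepsilon)$ and $\sigma\to1-2\varepsilon$. In both cases $nV/d\to\kappa$. $\square$

## 3. Impact of outliers on the leading direction

In the spike model, observations with large scores carry more information, and the worst contamination exploits this. Let $Z\sim N(0,1)$ and define $q$ by $P(|Z|>q)=\varepsilon$. Let $F$ be the standard normal measure restricted to $[-q,q]$, so that it has mass $1-\varepsilon$. Put
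$$M_1=\int|z|\,dF,\qquad M_2=\int z^2dF,\qquad \theta_c(\varepsilon)=\frac{\varepsilon}{M_1^2+\varepsilon M_2}.$$
The function $\theta_c$ is continuous and increasing, with $\theta_c(\varepsilon)\sim\pi\varepsilon/2$ at zero. For $s>0$ and $b\ge0$, define
$$g(z)=(1+s)z^2-(|z|-b)_+^2,\qquad \Lambda=b^2(1+s)/s,$$
$$J(s,b)=\frac{\theta\left(\int g\,dF-\varepsilon\Lambda\right)-s(1+s)}{(1+s)^2},\qquad J^*=\sup_{s,b}J(s,b)\ge0.$$
Call $(s,b)$ *regular* if $g(q)\le\Lambda$.

**Theorem 3.1.** *In the spike model, let $\mathcal R=\inf_{\hat u}\sup E\,\mathrm{Angle}(\hat u,u)$.*

- *(a) For all $\varepsilon<1/2$, $\liminf\mathcal R\ge\operatorname{arccot}\sqrt{J^*}$. Moreover, $J^*=0$ exactly when $\theta\le\theta_c(\varepsilon)$.*
- *(b) For $\varepsilon\le1/7$, $\mathcal R\to90^\circ$ if $\theta\le\theta_c(\varepsilon)$, and $\limsup\mathcal R<90^\circ$ otherwise.*
- *(c) For $\varepsilon\le1/40$ and every $\theta$, $\mathcal R\to\operatorname{arccot}\sqrt{J^*}$. The same holds for any $\varepsilon<1/3$ and $\theta$ at which $J$ has a regular maximizer.*

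For example, at $\theta=1$, replacing 2.5% of the sample raises the angle from the clean value $45^\circ$ to about $58^\circ$. At $\theta=0.24$, clean PCA has angle about $64^\circ$, but 10% of outliers makes every estimator strongly inconsistent. For $\theta\le\theta_c(1/7)\approx0.42$, the optimal breakdown fraction is exactly $\theta_c^{-1}(\theta)$.

*Proof.* Let $\psi_b(z)=\max(-b,\min(z,b))$ be Huber's function [3], and let $x_i=X_i/\sqrt d$. For a vector $z$ with entries $z_i=\sqrt{\theta/n}\,Z_i$, we write $\psi_i=\sqrt{\theta/n}\,\psi_b(Z_i)$.

**Step 1: the variational problem.** Put $R=b/s$. Since $g(z)\le sz^2+2b|z|$,
$$(1+s)^2J\le s\big[\theta(M_2+2RM_1-\varepsilon R^2)-1\big]\le s(\theta/\theta_c-1). \tag{3.1}$$
With $R=M_1/\varepsilon$ and $s\to0$, we have $J/s\to\theta/\theta_c-1$. Hence $J^*>0$ exactly when $\theta>\theta_c$.

In that case, (3.1) confines $s$ to a compact subset of $(0,\infty)$. Also, $\partial J/\partial b$ is positive at $b=0$ and negative for $b\ge q$. So $J^*$ is attained with $0<b<q$, and it is continuous in $\varepsilon$.

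At a maximizer, put
$$\alpha=\frac1{(1+s)(1+J^*)},\qquad W=\int|z|(|z|-b)_+\,dF.$$
Stationarity in $b$, stationarity in $s$, and the definition of $J$ give, respectively,
$$\varepsilon(R+b)=\int(|z|-b)_+dF,\qquad \frac2\alpha=1+\theta M_2+\theta\varepsilon R^2,\qquad \frac1\alpha=1+\theta M_2-\frac{\theta W}{1+s}. \tag{3.2}$$

**Step 2: the lower bound.** First suppose that $\theta>\theta_c$, and allow a Binomial$(n,\varepsilon)$ number of outliers. At a maximizer, the measure
$$dF'=\frac s{1+s}\Big(\frac{|z|}b-1\Big)_+dF$$
has mass $\varepsilon$, by (3.2). Independently for each $i$, with probability $1-\varepsilon$ put $i$ in $S$ and draw $Z_i$ from $F/(1-\varepsilon)$. Otherwise draw $Z_i$ from $F'/\varepsilon$. Let $u'$ be uniform on the sphere and set $X_i=\sqrt\lambda Z_iu'+\xi_i$.

Define $c_i=\alpha z_i$ on $S$ and $c_i=-\alpha\psi_i/s$ off $S$. The law of large numbers and (3.2) give
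$$\langle c,z\rangle\to^p1-\alpha,\qquad\|c\|^2\to^p2\alpha-\alpha^2.$$
By (1.2), the vector $w=\sum c_ix_i$ then satisfies $\|w\|\to^p1$ and $\|(\langle x_i,w-u'\rangle)_{i\in S}\|\to^p0$. Let $P$ be the projection on the span of $X_S$. The eigenvalues of $G_S$ are at least $1-o_p(1)$, so $\|P(w-u')\|\to^p0$.

Take the true direction to be
$$u=Pu'+\|(I-P)u'\|\frac{(I-P)w}{\|(I-P)w\|},$$
with $u=u'$ if $S$ contains every index. Then $\|u-w\|\to^p0$.

Given $(S,Z)$, the tuples $(u,X_S)$ and $(u',X_S)$ are rotation invariant and have the same Gram matrix. They therefore have the same law. For $i\notin S$, generate a clean point with direction $u$, fresh noise, and a normal score conditioned to exceed $q$ in absolute value. Given $u$, these points together with $X_S$ form an i.i.d. sample from the spike model. So $X$ is a contamination of that sample.

Given $(X,Z)$, the events $\{i\in S\}$ are independent, with probabilities $(1+s)\psi_i/(\psi_i+sz_i)$. Hence the $c_i$ are conditionally independent, with means $\alpha\psi_i$ and variances $O(1/n)$. Every estimator has $\sum\langle\hat u,x_i\rangle^2\le\|G\|=O_p(1)$, so Chebyshev's inequality gives
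$$|\langle\hat u,u\rangle|\le\Big\|\alpha\sum\psi_ix_i\Big\|+o_p(1).$$
Now $\alpha\langle\psi,z\rangle\to^p1-\alpha$, and by (3.2),
$$\|\psi\|^2\to^p\theta(M_2-W-\varepsilon b^2/s)=(1-s)/\alpha-1.$$
So $\|\alpha\sum\psi_ix_i\|^2\to^p1-(1+s)\alpha=J^*/(1+J^*)$.

To respect the bound of $\varepsilon n$ outliers, run this construction at a level $\varepsilon'<\varepsilon$. Report the clean sample when the bound is exceeded, an event of vanishing probability. If $\theta>\theta_c(\varepsilon)$, let $\varepsilon'\uparrow\varepsilon$. Otherwise let $\varepsilon'\uparrow\theta_c^{-1}(\theta)$, so that $J^*\to0$ by (3.1). This proves (a).

**Step 3: a deterministic direction.** Assume $\varepsilon<1/3$. Fix a regular pair $(s,b)$ with $J=J(s,b)>0$, and a number $0<C<\sqrt J$.

For a unit vector $u$, call $(S,u)$ *$\delta$-admissible* if $|S|\ge(1-\varepsilon)n$ and the scores $a=(\langle x_i,u\rangle)_{i\in S}$ have two properties:

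- $\|G_S-I-aa^T\|\le\delta$;
- $\sqrt{n/\theta}\,a$ extends to a vector of length $n$ whose empirical law is within quadratic Wasserstein distance $\delta$ of $N(0,1)$.

The function $g$ is nonnegative and increasing in $|z|$, with $|g'(z)|\le2(1+s)|z|$. Coupling the scores with a normal variable therefore shows that every $S'\subset S$ with $|S'|\ge(1-\varepsilon-t)n$, $t\ge0$, satisfies
$$\frac1n\sum_{i\in S'}g\big(\sqrt{n/\theta}\,a_i\big)\ge\int g\,dF-t\,g(q)-O(\delta). \tag{3.3}$$
The same coupling shows that, for small $\delta$, $\|a_{S'}\|$ is bounded away from zero when $|S'|\ge(1-3\varepsilon)n$.

Suppose we are given an index set $U$ and a vector $z\in\mathbb R^U$ with
$$\|z\|^2\le L,\qquad\|G_U-I-zz^T\|\le\delta. \tag{3.4}$$
Put $y=\psi+sz$. Define $Y>0$, $\nu\ge0$ and $v$ by
$$Y^2-2sCY=\|\psi\|^2+s^2,\qquad \nu^2=\frac{(\|y\|^2-Y^2)_+}{1+\|z\|^2},\qquad v=\sum_{i\in U}(y_i-\nu z_i)x_i. \tag{3.5}$$
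Let $\delta_0=(J-C^2)/(\theta g(q))$. Consider any $\delta$-admissible pair such that
$$\|(a-z)_{S\cap U}\|\le\delta,\qquad|S\setminus U|\le|S^c\setminus U|+\delta_0n. \tag{3.6}$$
We claim that, for small $\delta$,
$$\langle v,u\rangle/\|v\|\ge C/\sqrt{1+C^2}-O(\sqrt\delta). \tag{3.7}$$
The constants may depend on $L$ and the fixed parameters, but not on $n$, $d$ or the data.

Put $S'=S\cap U$, $O=U\setminus S$ and $t=|S^c\setminus U|/n$. Then $|O|\le(\varepsilon-t)n$ and $|S'|\ge(1-\varepsilon-t-\delta_0)n$. We combine (3.3) with the identity
$$(\psi_b(z)+sz)^2-(1+s)\psi_b(z)^2=s\,g(z).$$
By regularity and the choice of $\delta_0$, for small $\delta$,
$$\begin{aligned}\|y_{S'}\|^2-(1+s)\|\psi\|^2&\ge s\theta\Big[\int g\,dF-(t+\delta_0)g(q)-(\varepsilon-t)\Lambda\Big]-O(\delta)\\&\ge s(1+s)^2C^2+s^2(1+s).\end{aligned}$$
The arithmetic-geometric mean inequality now gives
$$\|\psi\|^2+s^2\le\frac{\|y_{S'}\|^2}{1+s}-s(1+s)C^2\le\|y_{S'}\|^2-2sC\|y_{S'}\|.$$
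Thus $\|y_{S'}\|\ge Y$, and so $\|y_O\|^2\le\|y\|^2-Y^2=\nu^2(1+\|z\|^2)$.

Let $f=y1_O-\nu z$. The last inequality says that $\|f\|^2\le\nu^2-2\nu\langle f,z\rangle$. Consequently $\langle f,z\rangle\le\nu$, and by (3.4),
$$\Big\|\sum f_ix_i\Big\|\le\nu-\langle f,z\rangle+O(\sqrt\delta).$$
Put $D=\langle y,z\rangle-\nu(1+\|z\|^2)$. Since $v=\sum_{S'}y_ix_i+\sum f_ix_i$, we obtain
$$\langle v,u\rangle\ge D-O(\sqrt\delta).$$
Expanding with (3.4) and (3.5) gives $\|v\|^2=D^2+Y^2+O(\delta)$. Finally, $2s\nu\le\nu^2+s^2$ gives
$$2sD\ge Y^2-\|y-sz\|^2-s^2=2sCY.$$
So $D\ge CY$. As $Y\ge s$, this proves (3.7).

**Step 4: the upper bound.** For two $\delta$-admissible pairs, the score vectors $a,a'$ on their common indices satisfy
$$\tfrac12\|a-a'\|\,\|a+a'\|\le\|aa^T-a'a'^T\|\le2\delta.$$
They therefore agree up to a sign and an error $O(\delta)$. Fix one admissible pair as a reference. Call an admissible pair *oriented* if its scores have nonnegative inner product with the reference scores on their common indices. Any three admissible sets share at least $(1-3\varepsilon)n$ indices. Hence any two oriented pairs have scores that agree up to $O(\delta)$, with the same sign.

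Let $\Omega$ be the compact set of oriented directions, and let $\bar u$ be the point of least norm in its convex hull. We take $\hat u=\bar u/\|\bar u\|$, or an arbitrary direction if this is undefined. Then $\langle\hat u,u\rangle\ge\|\bar u\|$ for all $u\in\Omega$. By Maurey's argument, there are $K$ oriented pairs $(S_l,u_l)$ with
$$\Big\|K^{-1}\sum u_l\Big\|^2\le\|\bar u\|^2+1/K.$$

For $i\in\bigcup S_l$, let $z_i=\langle x_i,u_l\rangle$, where $S_l$ is the first set containing $i$. Join two such indices if no $S_l$ contains both. Delete the endpoints of a maximal matching, and let $U$ be what remains of $\bigcup S_l$.

Partition $U$ according to membership in $S_1,\dots,S_K$. Any two cells lie in a common $S_l$, so each of the at most $4^K$ blocks of $G_U-I-zz^T$ has norm $O_K(\delta)$. Also, every deleted edge has an endpoint outside $S_l$, for each $l$. Thus (3.4) and (3.6) hold for all $K$ pairs, with $L=O(K)$ and with $O_K(\delta)$ in place of $\delta$. Averaging (3.7) over these pairs yields
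$$\|\bar u\|^2\ge C^2/(1+C^2)-1/K-O_K(\sqrt\delta).$$

By (1.2), we can let $\delta\to0$ so slowly that the true pair is admissible with probability tending to one, uniformly over contaminations. Then $u$ or $-u$ lies in $\Omega$. Letting $K\to\infty$ and $C\uparrow\sqrt J$ gives
$$\limsup\mathcal R\le\operatorname{arccot}\sqrt{J(s,b)}\quad\text{for every regular pair with }J(s,b)>0. \tag{3.8}$$

**Step 5: checking regularity.** For $b<q$, regularity is equivalent to
$$R\ge R_0(b):=q-b+\sqrt{(q-b)^2+q^2}.$$
The function $R_0$ is decreasing, with slope at least $-2$.

For (b), let $\theta>\theta_c$, take $R=M_1/\varepsilon$, and take $s$ small. Then $J>0$, and it suffices to have $M_1\ge(1+\sqrt2)\varepsilon q$. At $\varepsilon=1/7$ this follows from $q<1.47$ and $M_1>0.52$. It persists for smaller $\varepsilon$, because $M_1$ increases and $\varepsilon q$ decreases. Together with (a) and (3.8), this proves (b).

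For (c), let $\varepsilon\le1/40$ and $\theta>\theta_c$, and consider a maximizer. First,
$$R_0(1)\le0.603/\sqrt\varepsilon. \tag{3.9}$$
Indeed, at $\varepsilon=1/40$ we have $2.241<q<2.242$ and $3.80<R_0(1)<3.81$. As $q$ increases, $\log R_0(1)$ has derivative at most $(1+\sqrt2)/3.8<1$, while $-\log\sqrt\varepsilon$ has derivative at least $q/2>1$.

If $b\ge1$, then (3.2) gives
$$\varepsilon R^2\ge M_2-2W\ge\int\big(z^2-2|z|(|z|-1)_+\big)dF\ge1-2P(|Z|>1)>0.365.$$
Here we extended the integral to the whole line, where the added integrand is negative. So $R\ge0.604/\sqrt\varepsilon\ge R_0(b)$.

If $b<1$, we use $\int(|z|-1)_+dF>0.126$ and $F(|z|>1)>0.29$. By (3.2) and (3.9),
$$R\ge\frac{0.126+0.29(1-b)}\varepsilon-1\ge\frac{0.101}\varepsilon+2(1-b)\ge R_0(1)+2(1-b)\ge R_0(b).$$
So the maximizer is regular, and (c) follows from (a) and (3.8). $\square$

## 4. Computation

The estimators above search over subsets of the sample. When the dimension is larger, individual Gram entries are accurate enough to avoid that search.

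**Theorem 4.1.** *Suppose $d/(n^2\log n)\to\infty$. There are polynomial time estimators with the following guarantees, uniformly over parameters and contaminations.*

- *In the location model with $\varepsilon<1/2$, $(n/d)\|\hat\mu-\mu\|^2\le\kappa(\varepsilon)+o_p(1)$.*
- *In the spike model with $\varepsilon\le1/7$, for any regular $(s,b)$ and any $C>0$ with $C^2<J(s,b)$, $\mathrm{Angle}(\hat u,u)\le\operatorname{arccot}C+o_p(1)$.*

The first statement includes the classical HDLSS setting with $n$ fixed.

*Proof.* The entries of $\Xi^T\Xi/d-I$ are uniformly $O_p(\sqrt{\log n/d})$. Choose $\eta\to0$ with $\eta\gg n\sqrt{\log n/d}$. All assertions below hold with probability tending to one.

For location, give the points $\sqrt{n/d}\,X_i$ equal masses. The clean indices and the rescaled mean form an $\eta$-fit. The center (2.4) requires one convex quadratic program, and (2.2) gives the result.

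For the spike model, let $S$ be the clean indices. Put $E=n(G-I)$ and $\zeta_i=\sqrt n\langle x_i,u\rangle$, so that $|E_{ik}-\zeta_i\zeta_k|\le\eta$ on $S$. Keep only the indices with $1/L\le E_{ii}\le L$. For a large constant $L$, this discards at most $\delta_0n$ clean points and leaves $pn$ of them, with $p\ge0.85$.

Let $M$ be the matrix of signs of $E$ on the kept indices. Let $\omega_i=\operatorname{sign}\zeta_i$ on the kept clean indices, and $\omega_i=0$ elsewhere. Every row $r$ of $M$ satisfies
$$|r^TMr-\langle r,\omega\rangle^2|\le(1-p^2)n^2.$$
Choose the row that maximizes $r^TMr$. Comparison with a clean row gives $\langle r,\omega\rangle^2\ge(3p^2-2)n^2>(1-p)^2n^2$. So the signs of $Mr$ agree with $\omega$ on the kept clean indices, up to one global sign, which we absorb into $u$.

Put $z_i=\operatorname{sign}((Mr)_i)\sqrt{E_{ii}/n}$, with ties broken positively. Join $i$ and $k$ if $|E_{ik}-nz_iz_k|>\sqrt\eta$. No two clean indices are joined. Deleting a maximal matching leaves a set $U$ that satisfies (3.4) and (3.6) with $\delta\to0$. The direction (3.5) then satisfies (3.7). $\square$

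## 5. Discussion

The least favorable HDLSS outliers do not look outlying. For $\varepsilon\le1/4$, the contaminated sample in the proof of Theorem 2.1 has exactly the shape of a clean Gaussian sample. The outliers depend on the clean points in such a way that their effect lines up with the existing sampling error. This is why the relative cost of contamination is of order $\sqrt\varepsilon$. Above $\varepsilon=1/4$, it becomes more harmful to spend part of the budget on a second, competing group.

Theorem 2.1 covers every contamination level below one half, but Theorem 3.1 does not. The constants $1/40$ and $1/7$ are sufficient conditions from Step 5, and we do not claim that they are maximal. We expect competing groups to change the formula for the angle at larger $\varepsilon$, as they do for the center. That regime remains open, as do multiple spikes, joint estimation of center and direction, and polynomial time optimality for $n\ll d\lesssim n^2\log n$.

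Near the breakdown boundary, the clipping level in Step 5 tends to zero and $\psi_b/b$ becomes the sign function. So the normalization behind SPCA reappears in the optimal method, applied to the estimated scores instead of the whole observations.
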